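\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage,times,algorithm,algorithmic}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\TT}{\mathbb T}
\newcommand{\EE}{\mathbb E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cT}{\mathcal T}
\newcommand{\sA}{\mathsf A}
\newcommand{\sB}{\mathsf B}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\shortsection}[1]{\vspace{1ex}\noindent{\bf #1.}}

\begin{document}
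\title{Optimal Rates for Privacy-Preserving Nonconvex Optimization\\ without a Trusted Curator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Private variance-reduced methods find a point where a smooth nonconvex empirical risk has gradient norm $O\big((\sqrt{d\log(1/\delta)}/(n\epsilon))^{2/3}\big)$, whereas the known lower bound has exponent $1$ and comes from convex losses. We close this gap when the records are divided among two or more data holders whose messages must be private. For $M\ge2$ holders with $m$ records each, small $\delta$, and $d\gtrsim M\log(1/\delta)$, the minimax rate is $\Theta\big((\sqrt{d\log(1/\delta)}/(m\sqrt M\epsilon))^{2/3}\big)$, with no logarithmic gap. The lower bound is unconditional: every holder knows its losses completely, and computation, communication and interaction are unlimited. Under pure differential privacy the exponent is different, and the rate for two holders is $\tilde\Theta(\sqrt{d/(n\epsilon)})$. A single curator achieves $\tilde O(d/(n\epsilon))$, so dividing a dataset in two can make private nonconvex optimization polynomially harder.
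\end{abstract}

\section{Introduction}

Training a nonconvex model under differential privacy is usually analyzed through the gradient norm of the empirical risk at the released point. For $n$ records, $d$ parameters and privacy budget $\epsilon$, the DP-SRM algorithm of Wang, Jayaraman, Evans and Gu \citep{wang2019} brings this norm down to order $(\sqrt d/(n\epsilon))^{2/3}$. Their paper ends by asking for a lower bound. Two other methods have reached the same rate \citep{arora2023,tran2022}, but the published lower bound is only $\sqrt d/(n\epsilon)$, and it already holds for convex losses \citep{arora2023}.

The extra factor in the upper bound pays for composition: a descent method measures the gradient at many distant points, and every measurement consumes privacy. To prove that this cost is necessary, one must rule out algorithms that never follow a descent path. Such algorithms exist, and with exponential time they beat the exponent $2/3$ in low dimension \citep{lowy2024}. They rely, however, on one trusted party who holds all the data. Hospitals or banks that train a joint model often have no such party. Each keeps its own records, and everything it sends must be private \citep{lowy2023convex,lowy2023nonconvex}. We call these data holders \emph{silos}, and we determine the optimal rate in this setting.

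\shortsection{Contributions} We state the rates here with unit Lipschitz constant, smoothness constant and initial gap. The exact conditions are in Section~\ref{sec:results}.
\begin{itemize}
\item For $M\ge 2$ silos with $m$ records each, we prove that the minimax gradient norm is $\Theta\big((\sqrt{d\log(1/\delta)}/(m\sqrt M\epsilon))^{2/3}\big)$. A federated version of DP-SRM is therefore optimal up to an absolute constant. For two silos this is the rate of \citep{wang2019} itself. The lower bound covers every protocol and uses no oracle model. Without the factor $\log(1/\delta)$, it holds for any number of silos once $d\gtrsim\log n$, including fully interactive local privacy.
\item Under pure differential privacy, the optimal exponent for a constant number of silos is $1/2$. The minimax rate is $\sqrt{d/(n\epsilon)}$ up to a polylogarithmic factor.
\item These bounds separate one curator from two silos. In dimension $d=\Theta(\log n)$, a curator achieves $\tilde O(1/(n\epsilon))$, while two silos achieve $\tilde\Theta((n\epsilon)^{-2/3})$ under approximate privacy and $\tilde\Theta((n\epsilon)^{-1/2})$ under pure privacy.
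\end{itemize}
We do not settle the approximate-privacy rate for a single curator with unlimited computation. Our proof uses the division of the data in an essential way.

\shortsection{Notation} We write $\|\cdot\|$ for the Euclidean norm, $[N]=\{1,\dots,N\}$ and $\TT=\RR/2\pi\mathbb Z$. We identify $\CC^h$ with $\RR^{2h}$, and $e^{\mathrm i\beta}$ is taken coordinatewise. Total variation distance and relative entropy are denoted by $\TV$ and $\KL$. The letters $c$ and $C$ stand for positive absolute constants that may change from line to line, and $\tilde O,\tilde\Theta$ hide logarithmic factors.

\section{Related Work}

Noisy gradient methods attain the rate $(\sqrt d/(n\epsilon))^{1/2}$ \citep{zhang2017,wang2017}, and variance reduction improves the exponent to $2/3$ \citep{wang2019,arora2023,tran2022}. Arora et al.\ \citep{arora2023} prove the convex lower bound and give an informal argument that methods built on privatized gradients cannot pass the exponent $2/3$. Menart and Nikolov \citep{menart2025} study the number of calls that such private oracles require. Lowy, Ullman and Wright \citep{lowy2024} obtain $\tilde O(d^{2/3}/(n\epsilon))$ with an exponential-time warm start, when a bounded set containing a near-minimizer is known. In the silo model, optimal excess risk is known for convex losses \citep{lowy2023convex}, and Lowy, Ghafelebashi and Razaviyayn \citep{lowy2023nonconvex} obtain the exponent $2/3$ for nonconvex losses. Their result is the closest to ours, and we supply the matching lower bound. Table~\ref{tab} compares the rates.

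\begin{table}[t]
\centering
\caption{Bounds on $\EE\|\nabla F(\tilde\theta)\|$ for smooth nonconvex losses, omitting constants and logarithms. The upper bounds marked $\dagger$ use exponential time.}\label{tab}
\vspace{1ex}
\begin{tabular}{lll}
\toprule
Model & Upper bound & Lower bound\\
\midrule
One curator, $\delta>0$ & $(\sqrt d/(n\epsilon))^{2/3}$ \citep{wang2019};\ \ $d^{2/3}/(n\epsilon)^{\,\dagger}$ \citep{lowy2024} & $\sqrt d/(n\epsilon)$ \citep{arora2023}\\
One curator, $\delta=0$ & $d/(n\epsilon)^{\,\dagger}$ (Remark~\ref{rem:curator}) & \\
\midrule
$M\ge2$ silos, $\delta>0$ & $(\sqrt d/(m\sqrt M\epsilon))^{2/3}$ \citep{lowy2023nonconvex} & $(\sqrt d/(m\sqrt M\epsilon))^{2/3}$ (this paper)\\
Two silos, $\delta=0$ & $(d/(n\epsilon))^{1/2}$ (this paper) & $(d/(n\epsilon))^{1/2}$ (this paper)\\
\bottomrule
\end{tabular}
\end{table}

Our proof draws on several earlier ideas. McGregor et al.\ \citep{mcgregor2010} separate two-party from central privacy using extractors and information cost, and pointer chasing has been used for lower bounds in local privacy \citep{joseph2020}. Our Fisher information bound is a fingerprinting, or score attack, argument \citep{bun2014,cai2021}. Federated versions appear in \citep{cai2024}, and duplicating records to gain the factor $\log(1/\delta)$ is due to Steinke and Ullman \citep{steinke2016}. The passage from Fisher information to mutual information follows \citep{aras2019}. We also use the Pythagorean inequality for protocols \citep{baryossef2004} and the standard Fourier analysis of two-source extractors \citep{chor1988}. Hidden paths and the resampling of their tails come from lower bounds for local search \citep{aldous1983,aaronson2006}, which have continuous \citep{hubacek2017} and two-party \citep{babichenko2019} versions. What we add is a secret sharing of the path over a torus, which turns a Fisher information budget into a bound on the number of steps that the silos can follow, together with a smooth finite sum that decodes the shares.

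\section{Preliminaries}

There are $M\ge2$ silos, and silo $s$ holds $m$ records. Each record is a loss function $f_{s,i}:\RR^d\to\RR$ that is $G$-Lipschitz and has an $L$-Lipschitz gradient. With $n=Mm$, the local and global empirical risks are
\[
F_s(\theta)=\frac1m\sum_{i=1}^m f_{s,i}(\theta),\qquad F(\theta)=\frac1M\sum_{s=1}^MF_s(\theta).
\]

\begin{definition}[Protocol]
A protocol runs for finitely many rounds on a public board, which may contain public randomness. In each round, a silo determined by the board posts a message from a standard Borel space. The message is an arbitrary measurable function of the board, the silo's losses and its private randomness. Private randomness is independent across silos. The final board $\Pi$ is the \emph{transcript}, and the output $\tilde\theta$ is a function of $\Pi$.
\end{definition}

\begin{definition}[Privacy]
A protocol is $(\epsilon,\delta)$-private if $\Pr[\Pi(S)\in O]\le e^\epsilon\Pr[\Pi(S')\in O]+\delta$ for every event $O$ and all datasets $S,S'$ that differ in one record. The case $\delta=0$ is \emph{pure} privacy.
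\end{definition}

This is record-level privacy against an observer of all messages, as in the model of \citep{lowy2023convex,lowy2023nonconvex}. For $M=2$ it is implied by two-party privacy \citep{mcgregor2010}, and for $m=1$ it is fully interactive local privacy.

\begin{definition}[Minimax error]
Let $\cE=\inf\sup\EE\|\nabla F(\tilde\theta)\|$, where the infimum is over $(\epsilon,\delta)$-private protocols and the supremum is over datasets with $F(0)-\inf F\le D$.
\end{definition}

Apart from privacy, the only property of protocols that we use is the following standard one.

\begin{lemma}[Factorization]\label{lem:rect}
If the local datasets $S_1,\dots,S_M$ range over finite sets, then $\Pi$ has a density of the form $\prod_{s=1}^M p_s(\Pi,S_s)$ with respect to a measure that does not depend on the data.
\end{lemma}

\section{Algorithm}

Algorithm~\ref{alg} is the protocol that our lower bounds match. Each silo posts a noisy correction to an earlier gradient estimate, and the iterate takes a normalized step.

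\begin{algorithm}[h]
\caption{Recursive gradient estimation across silos}\label{alg}
\begin{algorithmic}[1]
\REQUIRE accuracy $\zeta$, weights $c_t$, reference times $t^-<t$, noise distributions
\STATE Set $\theta^0=0$ and $T=\lceil LD/\zeta^2\rceil$
\FOR{$t=0,\dots,T-1$}
\STATE Each silo $s$ draws fresh noise $u_s^t$ and posts $z_s^t=\nabla F_s(\theta^t)-c_t\nabla F_s(\theta^{t^-})+u_s^t$
\STATE $v^t=c_tv^{t^-}+\frac1M\sum_sz_s^t$
\STATE $\theta^{t+1}=\theta^t-\frac\zeta L\,v^t/\|v^t\|$ \quad (no move if $v^t=0$)
\ENDFOR
\ENSURE $\tilde\theta$ drawn uniformly from $\theta^0,\dots,\theta^{T-1}$
\end{algorithmic}
\end{algorithm}

The \emph{Gaussian version} is the recursive momentum estimator of DP-SRM \citep{wang2019,cutkosky2019} with full local batches. Let $\rho=\epsilon^2/(9\log(1/\delta))$. At $t=0$ it uses $c_0=0$ and noise $N(0,\sigma_0^2I)$ with $\sigma_0^2=4G^2/(m^2\rho)$. At $t\ge1$ it uses $t^-=t-1$, $c_t=1-\zeta/G$ and noise $N(0,\sigma^2I)$ with $\sigma^2=16T\zeta^2/(m^2\rho)$.

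The \emph{pure version} uses a binary tree, as in \citep{dwork2010,tran2022,arora2023}. Let $i_0=\lfloor\log_2(G/\zeta)\rfloor$. If $2^{i_0}$ divides $t$, then $c_t=0$. Otherwise $c_t=1$ and $t^-=t-2^i$, where $2^i$ is the largest power of two dividing $t$. The noise has density proportional to $e^{-\|u\|/\sigma}$, with $\sigma=(2i_0+6)T\zeta/(m\epsilon)$.

\section{Main Theoretical Results}\label{sec:results}

Throughout, $M\ge2$, $0<\epsilon\le1$ and $LD\le G^2$. This includes the usual normalization $G=L=D=1$. Define
\[
R_\star=\bigg(\frac{\sqrt{GLDd}}{m\sqrt M\,\epsilon}\bigg)^{2/3},\qquad
R_\delta=\bigg(\frac{\sqrt{GLDd\log(1/\delta)}}{m\sqrt M\,\epsilon}\bigg)^{2/3},\qquad
R_0=\bigg(\frac{LDd}{n\epsilon}\bigg)^{1/2}.
\]
Each bound below assumes that its rate is at most $LD/G$. Under the usual normalization, this says only that the rate does not exceed the trivial error $1$.

\begin{theorem}[Lower bounds]\label{thm:lower}
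There are absolute constants $c,C_0>0$ such that the following hold whenever $d\ge C_0\log n$ and $0\le\delta\le(nd)^{-C_0}$.
\begin{enumerate}
\item[(a)] If $R_\star\le LD/G$, then $\cE\ge cR_\star$.
\item[(b)] If $\delta>0$, $d\ge C_0M\log(1/\delta)$ and $R_\delta\le LD/G$, then $\cE\ge cR_\delta$.
\item[(c)] If $\delta=0$, $d\ge C_0M$ and $R_0\le LD/G$, then $\cE\ge cR_0$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Upper bounds]\label{thm:upper}
If $0<\delta\le1/3$ and $\zeta=R_\delta\le LD/G$, then the Gaussian version of Algorithm~\ref{alg} is $(\epsilon,\delta)$-private and satisfies $\EE\|\nabla F(\tilde\theta)\|\le CR_\delta$. If $\zeta=R_0\le LD/G$, then the pure version is $(\epsilon,0)$-private and satisfies $\EE\|\nabla F(\tilde\theta)\|\le C\sqrt M\,R_0\log^{3/2}(2G/R_0)$.
\end{theorem}

The Gaussian rate is known \citep{wang2019,lowy2023nonconvex}. We include its short proof to show that no logarithm separates it from the lower bound.

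\begin{corollary}[Minimax rates]
Under the conditions of Theorem~\ref{thm:lower}(b), $\cE=\Theta(R_\delta)$. Under the conditions of Theorem~\ref{thm:lower}(c) with $M=O(1)$, $\cE=\tilde\Theta(R_0)$.
\end{corollary}

\begin{remark}[\textit{Comparison with a trusted curator}]\label{rem:curator}
Gradient flow from $0$ reaches a point with $\|\nabla F\|\le\zeta$ within distance $D/\zeta$. The ball of that radius has a $(\zeta/L)$-net of size at most $(1+2LD/\zeta^2)^d$. A curator can run the exponential mechanism \citep{mcsherry2007} on this net with the score $-\|\nabla F\|$, whose sensitivity is $2G/n$. With $\zeta=Gd/(n\epsilon)$, this gives error $\tilde O(Gd/(n\epsilon))$ under pure privacy. Under the usual normalization, the optimal pure rate for two silos is the square root of this quantity. Even with approximate privacy, two silos are polynomially worse than a curator when $d\le(n\epsilon)^{1/2-\Omega(1)}$.
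\end{remark}

\begin{remark}[\textit{Other algorithms covered}]
Consider a central algorithm that reads the data only through Gaussian mechanisms applied to adaptively chosen sums of per-record vectors, and that accounts for privacy by R\'enyi composition. The vectors may be arbitrary functions of the entire loss. Two silos can reproduce this algorithm exactly by each adding half of the noise variance, which doubles the R\'enyi parameter. Theorem~\ref{thm:lower} therefore applies to it, with $\epsilon$ changed by a constant factor. At the other extreme, taking $m=1$ in part (a) gives the lower bound $(GLDd/(n\epsilon^2))^{1/3}$ for local privacy, which is tight up to $\log^{1/3}(1/\delta)$.
\end{remark}

\section{Proof Outline of the Main Results}

We describe the lower bound for $G=L=D=1$, two silos and target accuracy $\zeta$. The complete proofs are in the appendices.

\subsection{The Hard Function}

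We hide a random path $v_0,v_1,\dots,v_k$ through $k\approx1/\zeta$ layers of cells. The risk has a narrow valley along the path and slopes back toward the start everywhere else. Every approximate stationary point identifies the last vertex $v_k$.

The function is specified by two entries per cell. A \emph{mark} creates the valley if the cell lies on the path. A \emph{pointer}, of dimension $\Theta(d)$ and strength $\Theta(\zeta)$, supplies the direction to the neighboring cells of the path. Marks are cheap to test privately, but there are too many cells to search. Pointers show the way, but they are expensive to read. The function is affine in these entries, so they can be distributed over the records.

\subsection{Privacy Limits the Number of Cells Read}

A pointer that one silo knows exactly could be released almost for free under approximate privacy, because it is a stable discrete value. We therefore split it. The first silo holds a uniform point $\beta\in\TT^h$, and the second holds $\beta+\pi z$, where $z\in\{0,1\}^h$ encodes the pointer and $h=\Theta(d)$. Neither share can be rounded in a stable way. Moving both shares together leaves the path unchanged, and privacy bounds the total Fisher information of the transcript in these directions by roughly $(n\epsilon\zeta)^2/\log(1/\delta)$. Under pure privacy the bound is roughly $n\epsilon\zeta$.

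The main lemma says that if a set of cells carries Fisher information much less than $h$ in its pointers, and much less than $1$ in its marks, then its contents can be replaced arbitrarily with little effect on the transcript. This is where the factorization of the transcript is used. When the total budget is much less than $kh$, we can cut the path at a random layer and attach a new tail without the protocol noticing. The protocol then cannot identify $v_k$. Hence success requires $(n\epsilon\zeta)^2/\log(1/\delta)\gtrsim d/\zeta$, or $n\epsilon\zeta\gtrsim d/\zeta$ in the pure case. These two inequalities give the exponents $2/3$ and $1/2$.

\section{Conclusions}

Once the data are divided between two parties, the cost of composing private gradient measurements cannot be avoided by any amount of computation or communication. Recursive momentum is then minimax optimal under approximate privacy, and pure privacy lowers the exponent from $2/3$ to $1/2$. Our results leave open the rate for a single unrestricted curator, the regime $LD\gg G^2$, and the dependence on $M$ under pure privacy.

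\appendix

\section{Proof of Main Results}

\subsection{The Hard Instances}\label{app:instances}

Write $\Delta=LD/G^2\le1$. The construction has two parameters: a real number $K$ with $1/\Delta\le K\le n$, and an integer $b\le m$ with $b\epsilon\le\frac12\log(1/\delta)$. The last condition is void when $\delta=0$. The resulting lower bound will be of order $G/K$. Set
\[
k=\lfloor\Delta K\rfloor,\qquad h=\lfloor(d-5)/10\rfloor,\qquad N=\lceil C_1n^5d\rceil,\qquad c_0=1/200,
\]
where the constant $C_1$ is fixed in Section~\ref{app:lower}. The constant $C_0$ is chosen last. Since $d\ge C_0\log n$, we may assume that $h$ exceeds any given constant, that $h\ge d/20$, and that $N\le e^{c_0h}$.

\shortsection{Cells and labels} A \emph{cell} is either the pair $(0,1)$ or a pair $(j,v)\in[k]\times[N]$, and $j$ is its layer. A \emph{label} is either $\bot$ or a pair $\ell=(\ell^-,\ell^+)\in[N]^2$. A \emph{table} $\cT$ assigns a label $\cT_\iota$ to every cell $\iota$. A \emph{path} is a sequence $\mathbf v=(v_0,\dots,v_k)$ in $[N]$ with $v_0=1$. Its table $\cT^{\mathbf v}$ gives the cell $(j,v_j)$ the label $(v_{j-1},v_{j+1})$, where $v_{-1}=v_{k+1}=1$, and gives all other cells the label $\bot$.

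By Lemma~\ref{lem:code}, we can fix a list $\cC_\ell$ of strings in $\{0,1\}^h$ for each label $\ell$, including $\bot$, such that:
\begin{enumerate}
\item[(C1)] strings from different lists have Hamming distance at least $h/4$;
\item[(C2)] for $z$ uniform in $\cC_\ell$ and every nonzero $z'\in\{0,1\}^h$, we have $|\EE(-1)^{\langle z,z'\rangle}|\le e^{-2c_0h}$.
\end{enumerate}
Define the following sets of unit vectors in $\CC^{2h}$:
\[
Q_\ell=\big\{(e^{\mathrm i\beta},e^{\mathrm i(\beta+\pi z)})/\sqrt{2h}:\ \beta\in\TT^h,\ z\in\cC_\ell\big\}.
\]

\shortsection{The function} An \emph{array} $(\mu,q)$ assigns a mark $\mu_\iota\in\CC$ and a pointer $q_\iota\in\CC^{2h}$ to every cell. Its norm is
\[
\|(\mu,q)\|_*=k\max_\iota|\mu_\iota|+\max_\iota\|q_\iota\|.
\]
The array is \emph{ideal for} $\mathbf v$ if $|\mu_\iota|=1$ on the path, $\mu_\iota=0$ off the path, and $q_\iota\in Q_{\cT^{\mathbf v}_\iota}$ for all $\iota$. The next lemma is proved in Appendix~\ref{app:function}.

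\begin{lemma}\label{lem:function}
There are absolute constants $C,\eta>0$ and functions $\Phi(\cdot\,;\mu,q):\RR^d\to\RR$, affine in $(\mu,q)$, with the following properties.
\begin{enumerate}
\item[(i)] The Lipschitz constants of $\Phi$ and $\nabla\Phi$, and the gap $\Phi(0)-\inf\Phi$, are at most $C(k+\|(\mu,q)\|_*)$.
\item[(ii)] There is a fixed map $\hat v:\RR^d\to[N]$ such that, if $(\mu,q)$ is within $\eta$ in $\|\cdot\|_*$ of an array ideal for $\mathbf v$, then $\|\nabla\Phi(\theta;\mu,q)\|\le\eta$ implies $\hat v(\theta)=v_k$.
\end{enumerate}
\end{lemma}

We may assume $\eta\le1$. Every record will be an array of norm at most $9K$, and its loss is
\begin{equation}\label{eq:scale}
f(\theta)=\frac{G^2}{C'LK}\,\Phi\Big(\frac LG\theta;\mu,q\Big).
\end{equation}
Since $k\le K$, a large absolute constant $C'$ makes $f$ $G$-Lipschitz with an $L$-Lipschitz gradient. Because $\Phi$ is affine in the array, $F$ is given by \eqref{eq:scale} at the average array.

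\shortsection{From shares to records} Form two groups of $\lfloor M/2\rfloor$ silos. The first group receives \emph{shares} $(\alpha_\iota,\beta_\iota)\in\TT\times\TT^h$ for every cell, and the second receives shares $(\alpha'_\iota,\beta'_\iota)$. For now these are arbitrary. Each silo in a group forms $\lfloor m/b\rfloor$ \emph{blocks} of $b$ identical records. All leftover records are the zero array. The blocks of either group contain a fraction $\varrho\ge1/6$ of all records.

Blocks are generated independently. A block of the first group draws an indicator $I\sim\mathrm{Bernoulli}(1/K)$. It adds independent Gaussian noise to every coordinate of $\alpha$ and $\beta$, with standard deviations
\[
s_\alpha=\frac{\eta}{20k\sqrt h},\qquad s_\beta=\frac\eta{20},
\]
respectively. It then rounds each angle to a fixed finite grid of spacing at most $\eta/(20k)$, obtaining $\tilde\alpha,\tilde\beta$. Its array is
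\[
\mu_\iota=\frac{e^{\mathrm i\tilde\alpha_\iota}}{2\varrho},\qquad q_\iota=\frac{KI}{\varrho\sqrt{2h}}\,(e^{\mathrm i\tilde\beta_\iota},0).
\]
A block of the second group does the same with $(\alpha',\beta')$, except that it negates $\mu_\iota$ and exchanges the two halves of $q_\iota$.

Only finitely many records are possible. By Lemma~\ref{lem:rect} and the independence of the blocks, for any shares the transcript has a density
\begin{equation}\label{eq:factor}
\sA_\Pi(\alpha,\beta)\,\sB_\Pi(\alpha',\beta').
\end{equation}
Because the noise is Gaussian, each factor is smooth in the shares and is either positive everywhere or identically zero.

\shortsection{From a table to shares} Given a table $\cT$, let $\sigma_\iota=\mathbf 1\{\cT_\iota\ne\bot\}$. Draw $\alpha$ and $\beta$ uniformly, draw each $z_\iota$ uniformly from $\cC_{\cT_\iota}$, all independently, and set
\[
\alpha'=\alpha+\pi\sigma,\qquad\beta'=\beta+\pi z.
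\]
Let $P_\cT$ be the resulting law of the transcript.

\begin{lemma}\label{lem:good}
There is an absolute constant $C_2\ge1$ such that the following holds if $n\ge C_2bK$. For the table $\cT^{\mathbf v}$, with probability at least $0.9$, the average array is within $\eta$ of an array ideal for $\mathbf v$. On this event, $F(0)-\inf F\le D$.
\end{lemma}

\begin{proof}
The array given by $\mu_\iota=(e^{\mathrm i\alpha_\iota}-e^{\mathrm i\alpha'_\iota})/2=\sigma_\iota e^{\mathrm i\alpha_\iota}$ and $q_\iota=(e^{\mathrm i\beta_\iota},e^{\mathrm i\beta'_\iota})/\sqrt{2h}$ is ideal. A standard Gaussian vector in $\RR^{h+1}$ has norm above $3\sqrt h$ with probability at most $e^{-h}$. Hence, with probability at least $0.95$, this happens for none of the at most $n(kN+1)$ pairs of a block and a cell. Each group has at least $n/(6b)$ blocks. By Chebyshev's inequality, with probability at least $0.95$ the average of $KI$ in each group lies within $\eta/2$ of $1$.

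On these events, the error in each mark is at most $3\sqrt h\,s_\alpha+\eta/(20k)=\eta/(5k)$. The error in each pointer is at most $\eta/2+3s_\beta+\eta/20=7\eta/10$. Finally, Lemma~\ref{lem:function}(i) bounds the gap of $F$ by $CkG^2/(C'LK)$, which is at most $D$ for large $C'$.
\end{proof}

\subsection{The Fisher Information Budget}

For a table $\cT$, let $p=\sA_\Pi(\alpha,\beta)\sB_\Pi(\alpha+\pi\sigma,\beta+\pi z)$. For a set $\cD$ of cells, define
\[
J^\alpha_\cT(\cD)=\sum_{\iota\in\cD}\EE\,(\partial_{\alpha_\iota}\log p)^2,\qquad
J^\beta_\cT(\cD)=\sum_{\iota\in\cD}\EE\,\|\nabla_{\beta_\iota}\log p\|^2.
\]
The expectations are over $(\alpha,\beta,z,\Pi)$ generated from $\cT$. The derivatives hold $z$ fixed, so they move the shares of both groups together. We write $J^\alpha_\cT$ and $J^\beta_\cT$ for the sums over all cells.

\begin{lemma}\label{lem:budget}
For every $(\epsilon,\delta)$-private protocol and every table $\cT$, we have $J_\cT^\alpha\le Cn^5d$ and
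\[
J_\cT^\beta\le1+CM\cdot\begin{cases}(m\epsilon/K)^2&\text{if }b=1,\\[2pt] \big(m/(bK)\big)^2(1+b\epsilon)&\text{if }m\ge bK.\end{cases}
\]
The constant $C$ does not depend on $C_1$.
\end{lemma}

\begin{proof}
We prove the bounds for every fixed $(\alpha,\beta,z)$, beginning with $J^\beta_\cT$. For block $i$, let $I_i$ be its indicator, and let $\xi_i$ be the standard Gaussian vector that it uses for all coordinates of $\beta$. For a silo $s$, put
\[
\Xi_s=s_\beta^{-1}\sum_{i\text{ in silo }s}I_i\xi_i,\qquad Z_s=\EE[\Xi_s\mid\Pi],\qquad J_s=\EE\|Z_s\|^2.
\]
A block with $I_i=0$ does not depend on $\beta$. Differentiating the Gaussian densities therefore gives $\nabla_\beta\log p=\sum_sZ_s$. By Lemma~\ref{lem:rect}, the vectors $\Xi_s$ remain independent given $\Pi$. Thus $\EE\langle Z_s,Z_{s'}\rangle=\EE\langle\Xi_s,\Xi_{s'}\rangle=0$ for $s\ne s'$, and $\EE\|\nabla_\beta\log p\|^2=\sum_sJ_s$. Moreover,
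\begin{equation}\label{eq:score}
s_\beta J_s=\sum_{i\text{ in silo }s}\EE\big[I_i\langle Z_s,\xi_i\rangle\big].
\end{equation}

Fix a block $i$, and let $\Pi'$ be the transcript of a run in which this block is redrawn independently. Then $\Pi'$ has the same law as $\Pi$ and is independent of $(I_i,\xi_i)$. The two runs differ in at most $b$ records, so group privacy applies with parameters $b\epsilon$ and $\delta'=be^{b\epsilon}\delta\le n\sqrt\delta$. Let $X\ge0$ be a function of $(I_i,\xi_i,\Pi)$, and let $X'$ be the same function of $(I_i,\xi_i,\Pi')$. For every $u>0$, we have $\EE\min(X,u)\le e^{b\epsilon}\EE X'+u\delta'$ and $\EE(X-u)_+\le\EE X^2/u$. Optimizing over $u$ gives
\begin{equation}\label{eq:group}
\EE X\le e^{b\epsilon}\EE X'+2\sqrt{\delta'\,\EE X^2},
\end{equation}
and the same holds with $X$ and $X'$ exchanged. We only use functions $X\le\|Z_s\|\|\xi_i\|$. By the Cauchy--Schwarz and Jensen inequalities, $\EE X^2$ and $\EE X'^2$ are at most $(\EE\|\Xi_s\|^4\,\EE\|\xi_i\|^4)^{1/2}\le(nd)^{O(1)}$. The last term in \eqref{eq:group} is therefore at most $\varepsilon_0:=(nd)^{O(1)}\delta^{1/4}$.

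\shortsection{Case $b=1$} Given $\Pi'$, the variable $\langle Z_s(\Pi'),\xi_i\rangle$ is $N(0,\|Z_s(\Pi')\|^2)$ and is independent of $I_i$. Apply \eqref{eq:group} to the positive part of $I_i\langle Z_s,\xi_i\rangle$, and its exchanged form to the negative part. Since $\epsilon\le1$, this gives
\[
\EE\big[I_i\langle Z_s,\xi_i\rangle\big]\le\frac{e^\epsilon-e^{-\epsilon}}{K\sqrt{2\pi}}\,\EE\|Z_s\|+2\varepsilon_0\le\frac\epsilon K\sqrt{J_s}+2\varepsilon_0.
\]
By \eqref{eq:score}, $s_\beta J_s\le(m\epsilon/K)\sqrt{J_s}+2m\varepsilon_0$.

\shortsection{Case $m\ge bK$} Let $t=\sqrt{2b\epsilon}$ and $X=I_i(\langle Z_s,\xi_i\rangle-t\|Z_s\|)_+$. A standard normal variable $\xi$ satisfies $\EE(\xi-t)_+\le e^{-t^2/2}=e^{-b\epsilon}$, so \eqref{eq:group} gives
\[
\EE\big[I_i\langle Z_s,\xi_i\rangle\big]\le t\,\EE\big[I_i\|Z_s\|\big]+\sqrt{J_s}/K+\varepsilon_0.
\]
The sum of the $I_i$ over the silo has second moment at most $2(m/(bK))^2$. Summing over $i$ and using Cauchy--Schwarz,
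\[
s_\beta J_s\le(\sqrt2\,t+1)\frac m{bK}\sqrt{J_s}+m\varepsilon_0.
\]

An inequality $J\le x\sqrt J+y$ implies $J\le x^2+2y$. Summing over silos proves both bounds on $J_\cT^\beta$, because the terms containing $\varepsilon_0$ total at most $1$ when $C_0$ is large.

For $J_\cT^\alpha$, repeat the second case with the noise on $\alpha$, replacing $I_i$ and $K$ by $1$ and $s_\beta$ by $s_\alpha$. This gives $J^\alpha_\cT\le1+CMm^2(1+b\epsilon)k^2h\le Cn^5d$.
\end{proof}

\subsection{Replacing Cells That Carry Little Information}

The next lemma is the core of the argument. Its bound involves the Fisher information under only one of the two tables.

\begin{lemma}\label{lem:replace}
Suppose that the tables $\cT$ and $\cT'$ agree outside a set $\cD$ of cells. Let $\cD_0\subseteq\cD$ be the set of cells at which exactly one of them equals $\bot$. Then
\[
\TV(P_\cT,P_{\cT'})\le C\sqrt{J^\alpha_\cT(\cD_0)}+C\,\frac{J^\beta_\cT(\cD)+1}{h}.
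\]
\end{lemma}

\begin{proof}
Let $\sigma$ and $\sigma'$ be the indicator vectors of the two tables. We compare three laws of $(\alpha,\beta,z,\Pi)$. The law $\mathbb P_0$ comes from $\cT$, and $\mathbb P_2$ comes from $\cT'$. The intermediate law $\mathbb P_1$ draws $z$ according to $\cT$ but uses $\sigma'$ in place of $\sigma$.

\shortsection{Step 1: changing the marks} Fix $(\alpha,\beta,z)$ and put $\omega=\pi\mathbf 1_{\cD_0}$. For $u\in\{0,1\}$, write $A_u=\sA_\Pi(\alpha+u\omega,\beta)$ and $B_u=\sB_\Pi(\alpha+\pi\sigma+u\omega,\beta+\pi z)$. By \eqref{eq:factor}, all four products $A_uB_{u'}$ are probability densities in $\Pi$. The density is $A_0B_0$ under $\mathbb P_0$ and $A_0B_1$ under $\mathbb P_1$. Let $\mathsf H^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$. Since $A_0+A_1\ge2\sqrt{A_0A_1}$,
\[
\mathsf H^2(A_0B_0,A_0B_1)+\mathsf H^2(A_1B_0,A_1B_1)=4-2\int(A_0+A_1)\sqrt{B_0B_1}\le2\,\mathsf H^2(A_0B_0,A_1B_1).
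\]
The densities on the right are the values of $p$ at $\alpha$ and at $\alpha+\omega$. Translation by $\omega$ preserves the uniform law of $\alpha_{\cD_0}$. The Poincar\'e inequality in Lemma~\ref{lem:torus}, applied to $\sqrt p$, therefore gives
\[
\EE\,\mathsf H^2(A_0B_0,A_1B_1)\le4\,\EE\int\mathrm{Var}_{\alpha_{\cD_0}}(\sqrt p)\le J^\alpha_\cT(\cD_0).
\]
Since $\TV\le\mathsf H$, we obtain
\begin{equation}\label{eq:step1}
\TV(\mathbb P_0,\mathbb P_1)\le\sqrt{2J^\alpha_\cT(\cD_0)}.
\end{equation}

\shortsection{Step 2: the two factors are rarely peaked} Fix $\Pi$, $\alpha$, and the coordinates of $\beta$ and $z$ outside $\cD$. Write $x=\beta_\cD$. Under both $\mathbb P_1$ and $\mathbb P_2$, the conditional density of the transcript is $A(x)B(x+\pi z_\cD)$. Here $A$ and $B$ are the factors in \eqref{eq:factor}, with $\alpha'=\alpha+\pi\sigma'$, viewed as functions of the pointer shares on $\cD$. Let $e$ be uniform in $\{0,1\}^{h|\cD|}$, and set $\bar A(x)=\EE_eA(x+\pi e)$ and $\bar B(x)=\EE_eB(x+\pi e)$. With $R=e^{c_0h}$, define the event
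\[
\cB=\{A(x)>R\bar A(x)\}\cup\{B(x+\pi z_\cD)>R\bar B(x)\}.
\]
Apply Markov's inequality on each finite orbit $\{x+\pi e\}$. It shows that, with all other variables fixed, the set of $x$ for which $\cB$ holds has uniform measure at most $2/R$.

Let $\mathbb P_0^\circ$ be obtained from $\mathbb P_0$ by redrawing $\beta_\cD$ uniformly and keeping all other variables, including $\Pi$. Then $\mathbb P_0^\circ(\cB)\le2/R$. Under $\mathbb P_0$, the conditional density of $\beta_\cD$ given the other variables is proportional to $p$. The logarithmic Sobolev inequality in Lemma~\ref{lem:torus} thus gives $\KL(\mathbb P_0\|\mathbb P_0^\circ)\le J_\cT^\beta(\cD)/2$. By data processing for the indicator of $\cB$,
\begin{equation}\label{eq:step2}
\mathbb P_0(\cB)\le\frac{J_\cT^\beta(\cD)/2+\log2}{\log(R/2)}.
\end{equation}

\shortsection{Step 3: changing the pointers} Let $\tilde A=A\,\mathbf 1\{A\le R\bar A\}$ and $\tilde B=B\,\mathbf 1\{B\le R\bar B\}$. Under either table, the law of $z_\cD$ is a product over cells. By (C2), each of its nontrivial Fourier coefficients has absolute value at most $R^{-2}$. On the orbit of $x$, we have $\EE_e\tilde A^2\le R\bar A^2$ and $\EE_e\tilde B^2\le R\bar B^2$. Fourier expansion on this orbit, followed by Cauchy--Schwarz and Parseval's identity, gives
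\[
\Big|\EE_{e,z_\cD}\big[\tilde A(x+\pi e)\tilde B(x+\pi e+\pi z_\cD)\big]-\EE_e\tilde A(x+\pi e)\cdot\EE_e\tilde B(x+\pi e)\Big|\le\frac{\bar A(x)\bar B(x)}{R}.
\]
The subtracted product does not depend on the law of $z_\cD$. The product $\bar A\bar B$ is an average of densities of the form \eqref{eq:factor}, so its integral over $\Pi$ is $1$. Now average over $\alpha$, $\beta$ and the coordinates of $z$ outside $\cD$, which have the same law under $\mathbb P_1$ and $\mathbb P_2$. The first term becomes the density of $\Pi$ restricted to the complement of $\cB$. These restricted densities under $\mathbb P_1$ and $\mathbb P_2$ are therefore within $2/R$ in $L^1$. Hence the two transcript laws are within $\mathbb P_1(\cB)+2/R$ in total variation.

Altogether, $\TV(P_\cT,P_{\cT'})\le2\,\TV(\mathbb P_0,\mathbb P_1)+\mathbb P_0(\cB)+2/R$. The lemma follows from \eqref{eq:step1} and \eqref{eq:step2}.
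\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proposition}\label{prop}
There are absolute constants $c,c_1>0$ such that $\cE\ge cG/K$ whenever $K$ and $b$ are as in Section~\ref{app:instances} and one of the following conditions holds:
\begin{enumerate}
\item[(A)] $b=1$, $n\ge C_2K$ and $M(m\epsilon/K)^2\le c_1\Delta Kd$;
\item[(B)] $m\ge C_2bK$ and $M(m/(bK))^2(1+b\epsilon)\le c_1\Delta Kd$.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix a private protocol. Since $\Delta Kd\le40kh$, Lemma~\ref{lem:budget} gives $J_\cT^\beta\le1+Cc_1kh$ and $J^\alpha_\cT\le CN/C_1$ for every table.

Draw a uniform path $\mathbf v$ and a uniform $j\in\{0,\dots,k-1\}$. Let $v'_i=v_i$ for $i\le j$. For $i>j$, draw $v'_i$ independently and uniformly from $[N]\setminus\{v_i\}$. The pair $(\mathbf v,\mathbf v')$ is exchangeable, and $v_k\ne v'_k$. Let $\cT^*$ equal $\cT^{\mathbf v'}$ on the cells of $\mathbf v'$ and $\cT^{\mathbf v}$ elsewhere. This table contains both tails. We will not need the protocol to be accurate on it.

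The tables $\cT^{\mathbf v}$ and $\cT^*$ differ on $\cD=\{(j,v_j)\}\cup\cD_0$, where $\cD_0=\{(i,v'_i):i>j\}$. Given $\mathbf v$, any fixed cell belongs to $\cD_0$ with probability at most $1/(N-1)$, and to $\cD$ with probability at most $1/k$. Lemma~\ref{lem:replace} and Jensen's inequality give
\[
\EE\,\TV(P_{\cT^{\mathbf v}},P_{\cT^*})\le C\big(C_1^{-1/2}+c_1+1/h\big).
\]
The tables $\cT^{\mathbf v'}$ and $\cT^*$ differ only on $\{(i,v_i):i>j\}$. Given $\mathbf v'$, any fixed cell belongs to this set with probability at most $1/(N-1)$. The same bound therefore holds for $\EE\,\TV(P_{\cT^{\mathbf v'}},P_{\cT^*})$. Choose $C_1$ large and $c_1$ small. Since $h$ is large, we get $\EE\,\TV(P_{\cT^{\mathbf v}},P_{\cT^{\mathbf v'}})\le0.1$.

Let $\hat v=\hat v(L\tilde\theta/G)$, which is a function of the transcript. Because $v_k\neq v_k'$,
\[
P_{\cT^{\mathbf v}}(\hat v=v_k)+P_{\cT^{\mathbf v'}}(\hat v=v'_k)\le1+\TV(P_{\cT^{\mathbf v}},P_{\cT^{\mathbf v'}}).
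\]
On a uniform path, $\hat v=v_k$ thus has probability at most $0.55$. With probability at least $0.35$, the event of Lemma~\ref{lem:good} holds and $\hat v\ne v_k$. Hence there is a dataset in that event on which $\hat v\ne v_k$ with probability at least $0.35$. This dataset has gap at most $D$. By Lemma~\ref{lem:function}(ii) and \eqref{eq:scale}, it satisfies $\EE\|\nabla F(\tilde\theta)\|\ge0.35\,\eta G/(C'K)$.
\end{proof}

To prove Theorem~\ref{thm:lower}, let $R$ be the rate in question and set $K=C_3G/R$. Here $C_3\ge1$ is large in terms of $c_1$ and $C_2$, and $C_0$ is then large in terms of $C_3$. The assumption $R\le LD/G$ gives $\Delta K\ge1$, and either condition of Proposition~\ref{prop} implies $K\le n$ and $b\le m$. It remains to verify one of the two conditions.

\shortsection{Part (a)} Take $b=1$. The definition of $R_\star$ gives $M(m\epsilon/K)^2=\Delta Kd/C_3^3$. In particular, $(n/K)^2\ge d/C_3^3\ge C_2^2$. Thus (A) holds.

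\shortsection{Part (b)} Write $\Lambda=\log(1/\delta)$ and take $b=\lfloor\Lambda/(2\epsilon)\rfloor\ge\Lambda/(4\epsilon)$. The definition of $R_\delta$ gives
\[
M\Lambda\Big(\frac{m\epsilon}{K\Lambda}\Big)^2=\frac{\Delta Kd}{C_3^3}.
\]
Since $d\ge C_0M\Lambda$, this implies $m/(bK)\ge2m\epsilon/(K\Lambda)\ge C_2$. It also implies $M(m/(bK))^2(1+b\epsilon)\le16\Delta Kd/C_3^3$. Thus (B) holds.

\shortsection{Part (c)} The definition of $R_0$ gives $Mm\epsilon/K=\Delta Kd/C_3^2$. Since $d\ge C_0M$, we have $m\epsilon/K\ge C_2$. Take $b=\lfloor m/(C_2K)\rfloor\ge1$, which is allowed because $\delta=0$. Then $C_2\le m/(bK)\le2C_2$ and $1+b\epsilon\le2m\epsilon/(C_2K)$. Hence $M(m/(bK))^2(1+b\epsilon)\le8C_2\Delta Kd/C_3^2$, and (B) holds. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

From $\zeta\le LD/G$ and $LD\le G^2$, we get $\zeta\le G$, $T\le2LD/\zeta^2$ and $T\zeta\ge G$. The error $e^t=v^t-\nabla F(\theta^t)$ satisfies $e^t=c_te^{t^-}+\frac1M\sum_su_s^t$. Smoothness gives
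\[
F(\theta^{t+1})\le F(\theta^t)-\frac\zeta L\big(\|\nabla F(\theta^t)\|-2\|e^t\|\big)+\frac{\zeta^2}{2L}.
\]
Summing over $t$, we obtain $\EE\|\nabla F(\tilde\theta)\|\le\frac32\zeta+2\max_t\EE\|e^t\|$. Given the board, a change of one record affects only the messages of its own silo.

\shortsection{Gaussian version} The first message has sensitivity $2G/m$, and each later message has sensitivity $4\zeta/m$. By Lemma~\ref{lem:rdp}, the transcript is $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-private, and the first parameter is at most $\epsilon$. The recursion for $e^t$ gives
\[
\EE\|e^t\|^2\le\frac dM\Big(\sigma_0^2+\frac G\zeta\sigma^2\Big)\le C\,\frac{d\log(1/\delta)}{Mm^2\epsilon^2}\Big(G^2+\frac{GLD}\zeta\Big)\le C\,\frac{R_\delta^3}{\zeta}=C\zeta^2.
\]

\shortsection{Pure version} At most $3T\zeta/G$ times are divisible by $2^{i_0}$, and each has sensitivity $2G/m$. For each $i<i_0$, at most $T/2^i$ times have $t-t^-=2^i$, and each has sensitivity $2^{i+1}\zeta/m$. The sensitivities sum to at most $(2i_0+6)T\zeta/m=\sigma\epsilon$, so basic composition gives $(\epsilon,0)$-privacy. Each $e^t$ is a sum of at most $i_0+1$ independent centered noise averages, and $\EE\|u_s^t\|^2=d(d+1)\sigma^2$. Therefore
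\[
\EE\|e^t\|\le d\sigma\sqrt{2(i_0+1)/M}\le C(i_0+1)^{3/2}\sqrt M\,\frac{LDd}{n\epsilon\zeta}=C(i_0+1)^{3/2}\sqrt M\,R_0.\qquad\qed
\]

\section{Proof of Lemma~\ref{lem:function}}\label{app:function}

\subsection{Construction}

The variables are a clock $\tau\in\RR$ and, for $i\in\{0,1\}$, a position $x_i\in\RR^h$, a pointer register $y_i\in\CC^{2h}$ and a mark register $w_i\in\CC$. This uses $10h+5\le d$ real coordinates, and $\Phi$ ignores the rest. Layer $j$ uses the variables with index $j\bmod2$, which we also write as $x_j,y_j,w_j$. The construction involves two small absolute constants $r\le1/4$ and $\kappa$, chosen below. All one-dimensional profiles are fixed smooth functions whose first two derivatives are bounded.

\shortsection{Functions of the clock} For $0\le j\le k$, take $\chi_j,\lambda_j:\RR\to[0,1]$, and for $0\le j<k$, take $\nu_j:\RR\to[0,1]$, as follows.
\begin{itemize}
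\item $\chi_j=1$ when $|\tau-j|\le\frac13$ and $\chi_j=0$ when $|\tau-j|\ge\frac23$, except that $\chi_0=1$ for all $\tau\le0$ and $\chi_k=1$ for all $\tau\ge k$. We require $\sum_j\chi_j^2=1$, which is obtained by using the cosine and sine of a smooth ramp.
\item $\lambda_j=1$ when $|\tau-j|\le\frac23$ and $\lambda_j=0$ when $|\tau-j|\ge1$.
\item $\nu_j=1$ on $[j+\frac13,j+\frac23]$ and $\nu_j=0$ outside $(j,j+1)$.
\end{itemize}
Fix $\varphi:\RR\to[0,3]$ with $\varphi(t)^2=2+t$ on $[-1,2]$. Let $a(\tau)=\tau$ for $\tau\ge0$, and let $a(\tau)=2k\varphi(\tau/k)^2-4k-\tau$ for $\tau\le0$. The two formulas agree near $0$, and $a\ge-4k$.

\shortsection{Functions of the position} By (C1), there are unit vectors $u_1,\dots,u_N\in\RR^h$ with pairwise distances at least $1$. Fix a nonincreasing profile $\psi$ that equals $1$ on $[0,\frac12]$, equals $0$ on $[1,\infty)$, and has a negative derivative in between. Fix a bounded nondecreasing profile $\gamma$ with $\gamma(t)=t^2/2$ on $[0,5]$. For $j\ge1$, let
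\[
\psi_{j,v}(x)=\psi(\|x-u_v\|/r),\qquad\Psi_{j,v}(x)=\psi(2\|x-u_v\|),\qquad\gamma_{j,v}(x)=\gamma(\|x-u_v\|).
\]
For layer $0$, let $\psi_{0,1}=\Psi_{0,1}=1$ and $\gamma_{0,v}=0$ for all $v$. Note that $\Psi_{j,v}=1$ wherever $\psi_{j,v}>0$. Finally, fix $\Gamma$ with $\Gamma=0$ on $[0,2]$, $0\le\Gamma'\le1$, and $\Gamma'=1$ on $[3,\infty)$. For $j\ge1$, $x\neq u_v$ and $e=(x-u_v)/\|x-u_v\|$, we have
\begin{equation}\label{eq:pull}
\big\langle\nabla\gamma_{j,v}(x)+\nabla\Gamma(\|x\|),e\big\rangle\ge\min\{\|x-u_v\|,1/2\}.
\end{equation}
Indeed, both terms are nonnegative. The first equals $\|x-u_v\|$ when this distance is at most $5$. Otherwise $\|x\|\ge4$, and the second is at least $(\|x\|-1)/(\|x\|+1)\ge1/2$.

\shortsection{The decoder} Let $q\in Q_\ell$ and $q'\in Q_{\ell'}$ with $\ell\ne\ell'$. At a coordinate where the two strings differ, the contributions of the two halves to $\langle q,q'\rangle$ cancel. By (C1), $\langle q,q'\rangle\le3/4$, and therefore
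\begin{equation}\label{eq:sep}
\|tq-q'\|\ge\sqrt7/4>0.6\qquad\text{for all }t\in[0,1].
\end{equation}
For $\ell\ne\bot$, define
\[
E_\ell(y)=\|y\|^2+1-2\max_{q\in\mathrm{conv}\,Q_\ell}\Big\{\langle q,y\rangle-\frac{\|q\|^2}{128}\Big\}.
\]
The gradient of the maximum is the projection of $64y$ onto $\mathrm{conv}\,Q_\ell$, which is bounded by $1$ and is $64$-Lipschitz. Since $Q_\ell$ consists of unit vectors, $0\le E_\ell(y)-\dist(y,Q_\ell)^2\le1/64$. Put $\omega_\ell(y)=\psi(16E_\ell(y))$. Then $\omega_\ell=1$ within distance $1/8$ of $Q_\ell$, and $\omega_\ell=0$ beyond distance $1/4$. By \eqref{eq:sep}, these functions have disjoint supports. Their gradients are bounded and Lipschitz with absolute constants.

\shortsection{The function} For $i\in\{0,1\}$, with sums over the cells $(j,v)$ such that $j\equiv i\pmod2$, let
\[
W_i=\varphi(\tau/k)\sum_{j,v}\chi_j(\tau)\psi_{j,v}(x_i)\mu_{j,v},\qquad
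Y_i=\sum_{j,v}\lambda_j(\tau)\Psi_{j,v}(x_i)q_{j,v},\qquad
\Theta_i=\sum_{j,v}\lambda_j(\tau)\Psi_{j,v}(x_i).
\]
The coupling between consecutive layers is
\[
U=\sum_{j=0}^{k-1}\nu_j(\tau)\sum_{\ell\ne\bot}\Big[\omega_\ell(y_j)\,\gamma_{j+1,\ell^+}(x_{j+1})+\omega_\ell(y_{j+1})\,\gamma_{j,\ell^-}(x_j)\Big].
\]
Let $H$ be the Huber function, equal to $\|y\|^2/2$ for $\|y\|\le4$ and to $4\|y\|-8$ otherwise. Let $P$ be a bounded, $1$-Lipschitz radial map with Lipschitz Jacobian that equals the identity for $\|y\|\le4$. Define
\[
\Phi=a(\tau)+\kappa U+\sum_{i=0}^1\Big\{4k\big[H(w_i)-\langle P(w_i),W_i\rangle\big]+\big[H(y_i)-\langle P(y_i),Y_i\rangle+\tfrac12\Theta_i^2\big]+\kappa\Gamma(\|x_i\|)\Big\}.
\]
The array enters only through $W_i$ and $Y_i$, and it does so linearly.

\subsection{Regularity}

Each of $W_i$, $Y_i$, $\Theta_i$ and the two halves of $U$ is a sum in which at most one term is nonzero at any point. Apart from its array entry, each term is a product of a bounded number of bounded functions with bounded, Lipschitz gradients. These bounds do not depend on $h$, because every radial profile is constant or quadratic near its center. Consequently:
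\begin{itemize}
\item the linear part $\Phi(\cdot\,;\mu,q)-\Phi(\cdot\,;0,0)$, its gradient, and the Lipschitz constant of its gradient are all bounded by $C\|(\mu,q)\|_*$;
\item $\Phi(\cdot\,;0,0)$ and its gradient are $Ck$-Lipschitz, and $\Phi(\cdot\,;0,0)\ge-4k$ while $\Phi(0;0,0)\le C$.
\end{itemize}
This proves part (i).

\subsection{Stationary Points}

First let the array be ideal for $\mathbf v$, and suppose that $\|\nabla\Phi\|\le\eta_0$ at some point. We choose $r$, then $\kappa$, then $\eta_0\le\kappa$, each sufficiently small. In this subsection, $C$ is independent of all three, and $C_r$ may depend on $r$. We will show that $\|x_k-u_{v_k}\|<r$.

\shortsection{The registers are close to their targets} We have $|W_i|\le3$, $\|Y_i\|=\Theta_i\le1$, $\|\nabla U\|\le C$ and $\|\nabla H(y)\|=\min\{\|y\|,4\}$. The bounds on the derivatives of $\Phi$ in $w_i$ and $y_i$ thus force $|w_i|<4$ and $\|y_i\|<4$. Near the point, completing the squares gives
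\[
\Phi=V+\kappa U+\sum_{i=0}^1\Big\{2k|w_i-W_i|^2+\tfrac12\|y_i-Y_i\|^2+\kappa\Gamma(\|x_i\|)\Big\},
\]
where
\[
V=a(\tau)-2k\varphi(\tau/k)^2\sum_{j=0}^k\chi_j(\tau)^2g_j,\qquad g_j=\psi_{j,v_j}(x_j)^2.
\]
The derivative in $w_i$ gives $4k|w_i-W_i|\le\eta_0$. Hence the term $2k|w_i-W_i|^2$ has gradient at most $C_r\eta_0$ in $(\tau,x_0,x_1)$. The derivative in $y_i$ gives
\begin{equation}\label{eq:y}
\|y_i-Y_i\|\le\kappa\|\nabla_{y_i}U\|+\eta_0\le C\kappa\le1/8.
\end{equation}
The term $\frac12\|y_i-Y_i\|^2$ has gradient at most $C\|y_i-Y_i\|$ in $(\tau,x_0,x_1)$. It follows that
\begin{equation}\label{eq:V}
\|\nabla V\|\le C\kappa+C_r\eta_0,
\end{equation}
and the right side can be made smaller than any given positive constant. We now consider the possible values of $\tau$, recalling that $2k\varphi(\tau/k)^2=4k+2\tau$ on $[0,k]$.

\shortsection{Case 1: $\tau\le\frac13$} Here $\chi_0=g_0=1$, so $\partial_\tau V=-1$. This contradicts \eqref{eq:V}.

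\shortsection{Case 2: $|\tau-j|\le\frac13$ for some $1\le j<k$} Here $\partial_\tau V=1-2g_j$, so \eqref{eq:V} forces $g_j\in[\frac14,\frac34]$. In this range $\|\nabla g_j\|\ge c$, because $\psi'<0$ on $(\frac12,1)$. Thus $\|\nabla_{x_j}V\|\ge c$, which contradicts \eqref{eq:V}.

\shortsection{Case 3: $\tau\in[j+\frac13,j+\frac23]$ for some $0\le j<k$} Here $\lambda_j=\lambda_{j+1}=\nu_j=1$. We claim that $g_j>0$ implies $g_{j+1}=1$.

Suppose that $g_j>0$. Then $Y_j=q_{j,v_j}$ and $\gamma_{j,v_j}(x_j)\le r^2/2$. By \eqref{eq:y}, $\omega_\ell(y_j)=1$ for the label $\ell$ of $(j,v_j)$, and all other decoders vanish at $y_j$. Hence $\nabla_{x_{j+1}}U=\nabla\gamma_{j+1,v_{j+1}}(x_{j+1})$.

Next, $Y_{j+1}=tq_{j+1,v}$ for some $v$ and some $t\in[0,1]$. By \eqref{eq:sep} and \eqref{eq:y}, the only decoder that can be nonzero near $y_{j+1}$ is the one for the label of $(j+1,v)$. If $v\ne v_{j+1}$, that label is $\bot$, and $\nabla_{y_{j+1}}U=0$. If $v=v_{j+1}$, that label has $\ell^-=v_j$, and $\|\nabla_{y_{j+1}}U\|\le C\gamma_{j,v_j}(x_j)\le Cr^2$. In both cases \eqref{eq:y} improves to $\|y_{j+1}-Y_{j+1}\|\le C\kappa r^2+\eta_0$.

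If $x_{j+1}\ne u_{v_{j+1}}$, differentiate $\Phi$ in $x_{j+1}$ along the unit vector pointing away from $u_{v_{j+1}}$. The contribution of $V$ is nonnegative, because $\psi$ is nonincreasing. By \eqref{eq:pull},
\[
\eta_0\ge\kappa\min\big\{\|x_{j+1}-u_{v_{j+1}}\|,\tfrac12\big\}-C\kappa r^2-C_r\eta_0.
\]
Choose $r$ with $Cr^2\le r/4$, and $\eta_0$ with $(1+C_r)\eta_0\le\kappa r/4$. Then $\|x_{j+1}-u_{v_{j+1}}\|\le r/2$, so $g_{j+1}=1$, as claimed.

Conversely, $g_{j+1}>0$ implies $g_j=1$. This is trivial for $j=0$. For $j\ge1$, it follows from the same argument with the two layers, and the roles of $\ell^+$ and $\ell^-$, exchanged. Therefore either $g_j=g_{j+1}=0$ or $g_j=g_{j+1}=1$. Since $\chi_j^2+\chi_{j+1}^2=1$, we get $\partial_\tau V=1$ or $\partial_\tau V=-1$, respectively. Both contradict \eqref{eq:V}.

\shortsection{Case 4: $\tau\ge k-\frac13$} If $g_k=0$, then $\partial_\tau V=1$, which contradicts \eqref{eq:V}. Hence $g_k>0$, that is, $\|x_k-u_{v_k}\|<r$.

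Define $\hat v(\theta)$ to be the index of the vector $u_v$ nearest to $x_k$, with ties broken arbitrarily. Only Case 4 can occur, so $\hat v(\theta)=v_k$. Finally, changing the array by at most $\eta$ in $\|\cdot\|_*$ changes $\nabla\Phi$ by at most $C_r\eta$ everywhere. Taking $\eta=\eta_0/(1+C_r)$ proves part (ii). \qed

\section{Auxiliary Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:rect}]
After private randomness is integrated out, each message is drawn from a kernel that depends only on the board and on the sender's dataset. This kernel has a density with respect to its average over the sender's finitely many possible datasets. The averaged kernels and the public randomness define a reference measure on transcripts. Multiplying the densities and grouping them by sender gives the claim.
\end{proof}

\begin{lemma}\label{lem:code}
If $h$ is large enough and $N\le e^{c_0h}$, then there are $N^2+1$ lists satisfying (C1) and (C2).
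\end{lemma}

\begin{proof}
Fill each list with $\lceil e^{5c_0h}\rceil$ independent uniform strings. By Hoeffding's inequality, a given pair of strings violates (C1) with probability at most $e^{-h/8}$. There are $O(e^{14c_0h})$ pairs, and $14c_0<1/8$. A given list and a given $z'$ violate (C2) with probability at most $2\exp(-e^{c_0h}/2)$, and there are at most $2^h(N^2+1)$ such choices. A union bound completes the proof.
\end{proof}

\begin{lemma}[Inequalities on the torus]\label{lem:torus}
Under the uniform probability measure on $\TT^u$, every smooth function $\phi$ satisfies $\mathrm{Var}(\phi)\le\EE\|\nabla\phi\|^2$. Every smooth positive probability density $p$ satisfies $\EE[p\log p]\le\frac12\EE[\|\nabla p\|^2/p]$.
\end{lemma}

The first inequality follows from Parseval's identity. The second is the logarithmic Sobolev inequality on the circle \citep{weissler1980}, which tensorizes with the same constant.

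\begin{lemma}[R\'enyi composition \citep{mironov2017}]\label{lem:rdp}
An adaptive composition of Gaussian mechanisms with $\ell_2$-sensitivities $s_t$ and variances $\sigma_t^2$, where $\sum_ts_t^2/(2\sigma_t^2)\le\rho$, is $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-differentially private for every $\delta\in(0,1)$.
\end{lemma}

\end{document}
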